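# The Optimal Convergence Factor for Energy Least-Squares Coefficient Estimation in Mixed Variational Problems, with an Application to Stochastic Elasticity Imaging

Claude

*Autonomous unpublished manuscript*

Gong, Khan, Sama and Zălinescu estimate random coefficients in mixed variational problems by minimizing a convex energy least-squares functional, whose Hessian they express through the adjoint stiffness matrix. We determine how fast a deterministic method built on this matrix can converge, uniformly in the size of the discrete problem. The cost is the number $N$ of rounds in which adjoint stiffness matrices are assembled. Linear algebra and auxiliary quadratic programs are not charged, and any fixed number of forward solves is allowed. For abstract problems of stiffness contrast $\gamma$, the best worst-case error in the objective is $r_\gamma^{N+o(N)}$, where $r_\gamma$ solves a water-filling equation. We have $r_\gamma=(\gamma-1)/(2\gamma)$ for $\gamma\le2$, and $1-r_\gamma\sim\sqrt{8/\gamma}$ as $\gamma\to\infty$. A new accelerated method attains this factor, independently of the mesh, the stochastic basis, the compressibility and the regularization parameter. For stochastic Galerkin elasticity with box constraints and a suitably chosen stochastic basis, we prove a lower bound that matches $r_\gamma$ for $\gamma\le2$ and has the same asymptotics.

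**Keywords:** Mixed variational problems, energy least-squares, adjoint stiffness matrix, stochastic Galerkin method, oracle complexity, acceleration.

**Mathematics Subject Classification:** 90C25, 90C60, 65N21, 49M15.

## 1. Introduction

The aim of this paper is to find out how quickly the energy least-squares (ELS) functional of a mixed variational problem can be minimized. The question comes from elasticity imaging, where a tumor is located by recovering the shear modulus of nearly incompressible tissue from measured displacements. Gong, Khan, Sama and Zălinescu [5] treat the modulus as a random field, prove that the ELS functional is convex, and discretize it by a stochastic Galerkin scheme. They write its gradient and Hessian in terms of the adjoint stiffness matrix, and they propose the Hessian formula as the route to efficient second-order methods. They do not give a convergence rate.

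A useful rate should not depend on the mesh, the stochastic basis, the Lamé coefficient $\lambda$ or the regularization parameter, since all of these are pushed to extremes in practice. What remains is the contrast $\gamma$, which in elasticity is the ratio of the largest admissible shear modulus to the smallest. We compute the best possible linear rate as a function of $\gamma$.

### 1.1. Literature review

Convex energy functionals for coefficient identification were studied by Knowles [9] and by Gockenbach and Khan [4], and for saddle point problems by Jadamba et al. [7]. Karimireddy, Stich and Jaggi [8] proved linear convergence of damped Newton methods without strong convexity, under a stability condition on the Hessian. Arjevani, Shamir and Shiff [1] obtained lower bounds for second-order methods on general convex functions with Lipschitz Hessian. These do not address the much smaller class of ELS functionals.

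The dual of the ELS problem is the minimization of a maximum of quadratics, each with condition number at most $\gamma$. For maxima of smooth strongly convex functions, Nesterov [13, Section 2.3] obtained the convergence factor $1-\gamma^{-1/2}$. Doikov and Nesterov [2] give a more general framework for such problems.

For a single smooth strongly convex function, the optimal factor is $(1-\gamma^{-1/2})^2$, by Van Scoy, Freeman and Lynch [18] and Drori and Taylor [3]. Upadhyaya et al. [17] recently extended this to additive composite problems. For a single quadratic accessed by matrix-vector products, the optimal factor is that of conjugate gradients [11].

Several of our tools are borrowed. The frequency-domain analysis and design of optimization methods was developed in [10, 14, 15]. Water-filling is due to Shannon [16], and the prediction inequality for Toeplitz matrices is Szegő's [6]. The lower bounds use resisting oracles in the sense of Nemirovsky and Yudin [12], and Section 6 uses a finite form of Naimark's dilation.

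### 1.2. Main contributions

All statements refer to the cost model of Definition 2.1. The lower bounds concern deterministic methods whose number of matrix requests is bounded independently of the dimension.

(i) We define a number $r_\gamma\in(0,1)$ by a water-filling equation, compute it for $\gamma\le2$, and find its asymptotics (see Theorem 3.2).

(ii) We give a method that assembles one adjoint stiffness matrix and minimizes one convex quadratic over the feasible set per step. Its normalized error after $N$ steps is at most $C(\gamma N)^9r_\gamma^N$, with an absolute constant $C$ (see Theorem 4.2).

(iii) On the class of abstract mixed problems of contrast $\gamma$, no method has a smaller factor. This holds even if it solves forward problems exactly and assembles many Hessians in parallel (see Theorem 5.2).

(iv) For stochastic Galerkin elasticity with the constraint $1\le\mu\le\gamma$ and a worst-case stochastic basis, we prove a lower bound whose factor is exact for $\gamma\le2$ and asymptotically exact as $\gamma\to\infty$ (see Theorem 6.1).

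### 1.3. Comparing the results to known convergence rates

The best earlier guarantee that we know of comes from applying Nesterov's scheme to the dual problem. For every $\gamma>1$ we show that
$$\Big(\frac{\sqrt\gamma-1}{\sqrt\gamma+1}\Big)^2<r_\gamma<1-\frac1{\sqrt\gamma}.\tag{1.1}$$
Thus Nesterov's factor can always be improved for ELS problems, while the conjugate gradient factor cannot be reached.

For large $\gamma$ and high accuracy $\varepsilon$, the number of steps behaves like $c\sqrt\gamma\log(1/\varepsilon)$. Nesterov's bound gives $c=1$, and the optimal value is $c=1/(2\sqrt2)$. This is even below the optimal value $c=1/2$ for one general smooth strongly convex function, although our dual objective is nonsmooth. The gain comes from the fact that its pieces are quadratic.

## 2. The discrete ELS problem and its cost model

All coefficient and state spaces are finite-dimensional. Let $K$ be a nonempty compact convex set of coefficients, let $\ell\mapsto\mathbb K(\ell)$ be a linear map into symmetric matrices, and let $\mathbb C\succ0$. As in [5, Section 6], the discrete mixed problem is
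$$\mathbb K(\ell)u+\mathbb B^\top p=f,\qquad \mathbb Bu-\mathbb Cp=g.$$
Given data $(\tilde z,\hat z)$, a Hilbert norm $\|\cdot\|_H$ and $\kappa\ge0$, we minimize over $K$ the functional
$$J_\kappa(\ell)=\frac12\begin{bmatrix}u(\ell)-\tilde z\\ p(\ell)-\hat z\end{bmatrix}^\top\begin{bmatrix}\mathbb K(\ell)&\mathbb B^\top\\ \mathbb B&-\mathbb C\end{bmatrix}\begin{bmatrix}u(\ell)-\tilde z\\ p(\ell)-\hat z\end{bmatrix}+\frac\kappa2\|\ell\|_H^2 .$$

Eliminating the pressure gives $A(\ell)u(\ell)=F$, where
$$A(\ell)=\mathbb K(\ell)+\mathbb B^\top\mathbb C^{-1}\mathbb B,\qquad F=f+\mathbb B^\top\mathbb C^{-1}g.$$
The problem has *contrast* $\gamma>1$ if a matrix $A_0\succ0$ is given with
$$A_0\preceq A(\ell)\preceq\gamma A_0\quad\text{for all }\ell\in K.$$
In elasticity with $\underline\mu\le\mu\le\overline\mu$, this holds with $A_0=A(\underline\mu)$ and $\gamma=\overline\mu/\underline\mu$, for every $\lambda>0$ and every stochastic Galerkin discretization.

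After a change of basis we may take $A_0=I$. We write $|\cdot|$ for the Euclidean norm and put
$$\eta=\gamma-1,\qquad E(\ell)=A(\ell)-I,\qquad \psi(\ell)=\tilde z^\top\mathbb K(\ell)\tilde z+\kappa\|\ell\|_H^2.$$
Then $E$ is affine, $0\preceq E(\ell)\preceq\eta I$ on $K$, and $\psi$ is convex. Expanding $J_\kappa$ and using $f^\top u+g^\top p=F^\top u-g^\top\mathbb C^{-1}g$, we see that $2J_\kappa$ differs by a constant from
$$\Phi(\ell)=F^\top A(\ell)^{-1}F+\psi(\ell)=\max_v\mathcal L(\ell,v),\tag{2.1}$$
where
$$\mathcal L(\ell,v)=2F^\top v-|v|^2-v^\top E(\ell)v+\psi(\ell).$$

Let $\ell_*$ be a minimizer and put $u_*=u(\ell_*)$. The first-order optimality condition gives
$$\mathcal L(\ell,u_*)\ge\mathcal L(\ell_*,u_*)=\Phi(\ell_*)\quad\text{for all }\ell\in K.\tag{2.2}$$
In particular, all minimizers have the same state $u_*$. We normalize errors by the residual $\delta=|u_*-\tilde z|$, which satisfies $\delta\le|F|+|\tilde z|$.

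The *adjoint stiffness matrix* $\mathbb S(v)$ is defined by $\mathbb S(v)\ell=\mathbb K(\ell)v$ for all $\ell$.

**Definition 2.1.** An *$(N,q)$-method* is a deterministic procedure that knows all the data of the problem except the map $\mathbb K$. In a *round*, it submits a list of states $v$ and receives the matrices $\mathbb S(v)$. Before, between and after the rounds, it may adaptively request matrices $\mathbb K(\ell)$ for arbitrary $\ell$. Whatever the dimensions and the answers, it uses at most $N$ rounds, requests at most $q$ matrices in total, and returns a point $\hat\ell\in K$. Its other computations are unrestricted.

**Remark 2.2.** The matrix $\mathbb K(\ell)$ determines $u=u(\ell)$ and $J_\kappa(\ell)$. By [5, Section 6.3],
$$\nabla J_0(\ell)=\tfrac12\mathbb S(\tilde z)^\top\tilde z-\tfrac12\mathbb S(u)^\top u,\qquad \nabla^2J_0(\ell)=\mathbb S(u)^\top A(\ell)^{-1}\mathbb S(u).$$
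Hence $N$ iterations of a gradient, Newton or trust-region method, with a bounded number of function evaluations, form an $(N,q)$-method. Some bound $q$ is needed, since otherwise the whole map $\mathbb K$ could be read. The constants in our lower bounds do not depend on $q$.

## 3. The optimal convergence factor

For a function on the unit circle, write $\oint\varphi=\frac1{2\pi}\int_{-\pi}^{\pi}\varphi(\theta)\,d\theta$. For $0<x<1$, the Poisson kernel
$$P_x(\theta)=\frac{1-x^2}{|1-xe^{i\theta}|^2}$$
satisfies $\oint P_x=1$ and $\oint\log P_x=\log(1-x^2)$. Let $\nu=\nu(x)$ be the unique solution of
$$\oint(\nu-P_x)_+=\frac2\eta,$$
and define
$$\phi_x=\Big(\frac{\nu}{P_x}-1\Big)_+,\qquad h(x)=2\log x+\oint\log(1+\phi_x).$$
For a positive continuous function $b$, we also set
$$G_x(b)=\frac{1-x^2}{x^2}\exp\Big(\oint\log b\Big)-\oint bP_x-2 .$$

**Lemma 3.1.** *The following statements hold.*

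(a) *The function $\phi_x$ maximizes $\oint\log(1+\varphi)$ among bounded $\varphi\ge0$ with $\oint\varphi P_x\le2/\eta$.*

(b) *The function $h$ is strictly increasing and has exactly one zero $x_\gamma\in(0,1)$.*

(c) *If $x<x_\gamma$, there is a continuous even $b$ with $0<b<\eta$ and $G_x(b)>0$.*

(d) *If $b$ is continuous, $0<b\le\eta$ and $G_x(b)\ge0$, then $x\le x_\gamma$.*

**Proof.** (a) At each point, $\phi_x$ maximizes $\log(1+\varphi)-\varphi P_x/\nu$ over $\varphi\ge0$. Moreover, $\oint\phi_xP_x=2/\eta$.

(b) For $x<x'$, let $\varphi$ be the convolution of $\phi_x$ with $P_{x/x'}$. The semigroup property gives $\oint\varphi P_{x'}=2/\eta$, and Jensen's inequality gives $\oint\log(1+\varphi)\ge\oint\log(1+\phi_x)$. By (a), the integral in $h$ is therefore nondecreasing in $x$. Hence $h$ is strictly increasing and tends to $-\infty$ at $0$. It is continuous because $\nu$ is. The choice $\varphi=2/\eta$ in (a) shows that $h>0$ near $1$.

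(c) For $b=\eta\min\{1,\nu/P_x\}=\eta\nu/(P_x(1+\phi_x))$ we have
$$\frac{1-x^2}{x^2}\exp\Big(\oint\log b\Big)=\eta\nu e^{-h(x)},\qquad\oint bP_x=\eta\nu-2.$$
Thus $G_x(b)=\eta\nu(e^{-h(x)}-1)>0$. It remains to multiply $b$ by a constant slightly below $1$.

(d) By the inequality of arithmetic and geometric means,
$$\oint bP_x+2\ge\oint bP_x(1+\phi_x)\ge e^{h(x)}\,\frac{1-x^2}{x^2}\exp\Big(\oint\log b\Big).$$
If $G_x(b)\ge0$, this forces $h(x)\le0$. □

We now define
$$r_\gamma=x_\gamma^2,\qquad \underline r_\gamma=\max\Big\{\frac{\gamma-1}{2\gamma},\ \Big(1+\sqrt{\frac2{\gamma-1}}\Big)^{-2}\Big\}.$$

**Theorem 3.2.** *For every $\gamma>1$, we have $\underline r_\gamma\le r_\gamma$, and* (1.1) *holds. If $\gamma\le2$, then $r_\gamma=\underline r_\gamma=(\gamma-1)/(2\gamma)$. As $\gamma\to\infty$,*
$$1-r_\gamma\sim1-\underline r_\gamma\sim\sqrt{8/\gamma}.$$

**Proof.** For $0\le a<1$ and $C>0$, direct calculation gives
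$$G_x\big(C|1-ae^{i\theta}|^2\big)=\frac{C(1-ax)(1+ax-2x^2)}{x^2}-2.\tag{3.1}$$
Take $C=\eta/(1+a)^2$, so that the argument of $G_x$ is at most $\eta$. For $a=0$, the expression (3.1) is positive exactly when $x^2<\eta/(2\gamma)$. For $a=x$, it is positive exactly when $x<(1+\sqrt{2/\eta})^{-1}$. Lemma 3.1(d) yields $\underline r_\gamma\le r_\gamma$. Since $\sqrt{2/\eta}<2/(\sqrt\gamma-1)$, the first inequality in (1.1) follows.

Next take $\varphi=2/(\eta P_x)$ in Lemma 3.1(a). By the convexity of $t\mapsto\log(1+e^t)$,
$$e^{h(x)}\ge x^2\Big(1+\frac2{\eta(1-x^2)}\Big).$$
The right side exceeds $1$ if $\eta(1-x^2)^2<2x^2$. This holds at $x^2=1-\gamma^{-1/2}$, which proves the second inequality in (1.1).

Let $\gamma\le2$ and $x^2=\eta/(2\gamma)$. Then $x\le1/2$, so $P_x\le3\le1+2/\eta$. Therefore $\nu=1+2/\eta$ and $h(x)=\log(\nu x^2/(1-x^2))=0$.

Finally, fix $0<t<\sqrt2$ and put $x=1-t\eta^{-1/2}$. Choose an arc around $\theta=\pi$ so short that the mean $\omega$ of $|1-e^{i\theta}|^{-2}$ on it satisfies $2t^2\omega<1$. Let $\varphi$ be the multiple of its indicator for which $\oint\varphi P_x=2/\eta$. As $\eta\to\infty$, Lemma 3.1(a) gives
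$$h(x)\ge\eta^{-1/2}\Big(\frac1{t\omega}-2t+o(1)\Big)>0.$$
Hence $\liminf\sqrt\eta\,(1-x_\gamma)\ge\sqrt2$. The opposite estimate follows from $r_\gamma\ge\underline r_\gamma$. □

## 4. A method that attains the optimal factor

In this section $x=x_\gamma$. For a continuous real function $\varphi$ on the circle and $|\zeta|<1$, let
$$\mathcal H[\varphi](\zeta)=\oint\frac{e^{i\theta}+\zeta}{e^{i\theta}-\zeta}\,\varphi(\theta).$$
This function is analytic, and its real part is the Poisson integral of $\varphi$. Define
$$\beta(\zeta)=\frac{x-\zeta}{1-x\zeta},\qquad W=\frac\eta2\,\mathcal H[\phi_x],\qquad T=\beta\exp\Big(\frac12\mathcal H[\log(1+\phi_x)]\Big).$$
Since $\phi_x$ is even, $W$ and $T$ have real Taylor coefficients. We have $W(0)>0$, $W(x)=1$ and $T(x)=0$. The equation $h(x)=0$ says precisely that $T(0)=1$.

**Lemma 4.1.** *Let $0<\varsigma<1$, $\tau=(1-x^2)(1-\varsigma^2)/4$ and $M=\eta+8/\tau$. On the circle $|\zeta|=\varsigma$ we have $2|W|\le M$, $\eta|T|^2\le M$, and*
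$$2\operatorname{Re}W+b\,(1-|T|^2)\ge\tau^2/2\quad\text{for all }b\in[0,\eta].\tag{4.1}$$

**Proof.** On this circle, $1-|\beta|^2=(1-x^2)(1-\varsigma^2)/|1-x\zeta|^2\ge\tau$. Since $\operatorname{Re}W>0$ in the disc and $W(x)=1$, the Schwarz lemma gives $|W-1|\le|\beta|\,|W+1|$. Consequently,
$$\operatorname{Re}W\ge\frac{1-|\beta|}{1+|\beta|}\ge\frac\tau4,\qquad|W|\le\frac4\tau.$$
Jensen's inequality for the Poisson integral gives
$$\eta|T|^2\le|\beta|^2(\eta+2\operatorname{Re}W).$$
This proves both upper bounds. The left side of (4.1) is affine in $b$. It is at least $\tau/2$ at $b=0$, and at least $\tau(\eta+2\operatorname{Re}W)\ge\tau^2/2$ at $b=\eta$. □

Write $W(x\zeta)=\sum_{j\ge0}w_j\zeta^j$ and $T(x\zeta)=\sum_{j\ge0}t_j\zeta^j$. These coefficients depend only on $\gamma$, decay geometrically, and satisfy
$$w_0>0,\qquad\sum_jw_j=1,\qquad t_0=1,\qquad\sum_jt_j=0.\tag{4.2}$$
The method starts from $v_k=\tilde z$ for all $k\le0$. For $k=1,2,\dots$ it computes
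$$
\begin{aligned}
y_k&=-\sum_{j\ge1}t_jv_{k-j},\qquad s_k=\sum_{j\ge1}w_jv_{k-j},\\
\ell_k&\in\operatorname*{argmin}_{\ell\in K}\Big\{\psi(\ell)+y_k^\top E(\ell)y_k+\frac1{w_0}\big|F-s_k-E(\ell)y_k\big|^2\Big\},\\
v_k&=\frac1{w_0}\big(F-s_k-E(\ell_k)y_k\big).
\end{aligned}\tag{4.3}
$$
The map $\ell\mapsto E(\ell)y_k$ is known once $\mathbb S(y_k)$ is assembled. Since $y_1=\tilde z$, the first step also determines $\psi$. Thus $N$ steps of (4.3) form an $(N,N)$-method.

**Theorem 4.2.** *There is an absolute constant $C$ such that, for every problem of contrast $\gamma$, every $\kappa\ge0$ and every $N\ge1$,*
$$J_\kappa(\ell_N)-\min_KJ_\kappa\le C(\gamma N)^9\,r_\gamma^N\,\delta^2 .$$

**Proof.** *Step 1: an inequality for one iteration.* Put $E_*=E(\ell_*)$, $g_k=E(\ell_k)y_k$ and $e_k=v_k-u_*$. By (4.2), (4.3) and $F-u_*=E_*u_*$, we have for $k\ge1$
$$d_k:=\sum_{j\ge0}w_je_{k-j}=E_*u_*-g_k,\qquad m_k:=\sum_{j\ge0}t_je_{k-j}=v_k-y_k.$$
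The optimality condition in (4.3) says that $\ell_k$ minimizes $\psi(\ell)+(y_k-2v_k)^\top E(\ell)y_k$ over $K$. Comparing with $\ell_*$, we get
$$\psi(\ell_k)+(y_k-2v_k)^\top g_k\le\psi(\ell_*)-v_k^\top E_*v_k+m_k^\top E_*m_k.$$
Since $E(\ell_k)\succeq0$, we also have $v^\top E(\ell_k)v\ge(2v-y_k)^\top g_k$ for every $v$. Therefore
$$\mathcal L(\ell_k,v)\le2F^\top v-|v|^2-2g_k^\top(v-v_k)+\psi(\ell_*)-v_k^\top E_*v_k+m_k^\top E_*m_k.$$
Substituting $v=u_*+\xi$ and $v_k=u_*+e_k$ gives
$$\mathcal L(\ell_k,u_*+\xi)-\Phi(\ell_*)\le2d_k^\top\xi-|\xi|^2-\Delta_k,$$
where
$$\Delta_k=2d_k^\top e_k+e_k^\top E_*e_k-m_k^\top E_*m_k .$$
We first take $\xi=0$ and use (2.2), and then maximize over $\xi$. This yields
$$\Delta_k\le0,\qquad\Phi(\ell_k)-\Phi(\ell_*)\le|d_k|^2-\Delta_k.\tag{4.4}$$
Although the coefficient changes at every step, $\Delta_k$ is a quadratic form in the errors $e_j$ that involves only the fixed matrix $E_*$. This allows us to use the Fourier transform.

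*Step 2: summation.* Let $x<\varsigma<1$ and $r=x^2/\varsigma^2$, and take $\tau,M$ from Lemma 4.1. Let $e^-$ and $e^+$ be the restrictions of the sequence $r^{-k/2}e_k$ to $k\le0$ and to $1\le k\le N$, extended by zero. Denote their norms as square-summable sequences by $Y$ and $X$, so that $Y^2=\delta^2/(1-r)$.

Let $\mathcal W$ and $\mathcal T$ be the causal convolution operators with symbols $W(\varsigma e^{i\theta})$ and $T(\varsigma e^{i\theta})$. For $1\le k\le N$,
$$r^{-k/2}d_k=\big(\mathcal W(e^-+e^+)\big)_k,\qquad r^{-k/2}m_k=\big(\mathcal T(e^-+e^+)\big)_k.$$
Diagonalize $E_*$, and apply Parseval's identity and (4.1). We obtain
$$2\langle\mathcal We^+,e^+\rangle+\|E_*^{1/2}e^+\|^2-\|E_*^{1/2}\mathcal Te^+\|^2\ge\tfrac12\tau^2X^2.$$
Lemma 4.1 also gives $2|\langle\mathcal We^-,e^+\rangle|\le MXY$ and
$$\sum_{k=1}^Nr^{-k}m_k^\top E_*m_k\le\|E_*^{1/2}\mathcal Te^+\|^2+2MXY+MY^2.$$
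Together with (4.4), these estimates imply
$$0\ge\sum_{k=1}^Nr^{-k}\Delta_k\ge\tfrac12\tau^2X^2-3MXY-MY^2 .$$
Hence $X\le8MY/\tau^2$. Using (4.4) again, we find
$$\sum_{k=1}^Nr^{-k}\big(\Phi(\ell_k)-\Phi(\ell_*)\big)\le\frac{M^2}4(X^2+Y^2)+3MXY+MY^2\le\frac{C_1M^4\delta^2}{\tau^4(1-r)}\tag{4.5}$$
with an absolute constant $C_1$.

*Step 3: the choice of $\varsigma$.* Take $\varsigma^2=1-(1-r_\gamma)/(2N)$. Bernoulli's inequality gives $r^N\le2r_\gamma^N$. Since $1-r_\gamma\ge\gamma^{-1/2}$ by (1.1), we also have
$$1-r\ge\frac1{2\sqrt\gamma},\qquad\tau\ge\frac1{8\gamma N},\qquad M\le65\gamma N.$$
All terms on the left of (4.5) are nonnegative, and the last one gives the assertion. □

**Remark 4.3.** If $\kappa>0$, strong convexity gives the same bound for $\frac\kappa2\|\ell_N-\ell_*\|_H^2$. The proof uses nothing about $\psi$ beyond convexity and continuity. It therefore covers other problems of the form (2.1), such as minimum compliance design with bounded contrast.

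## 5. A matching lower bound

The hard problem is built from a chain of rank-one stiffnesses, which a method can uncover only one at a time. We first construct the chain. For $u\in\mathbb R^{n+1}$, with coordinates numbered $0,\dots,n$, let $u^{(k)}$ be obtained by setting the coordinates beyond $k$ to zero.

**Lemma 5.1.** *Let $0<r<r_\gamma$. There are constants $c_*,C_*>0$ and $\eta'<\eta$, depending only on $\gamma$ and $r$, with the following property. For every $N$ there are $n>N$ and vectors $u,c_0,\dots,c_n\in\mathbb R^{n+1}$, where $c_j$ vanishes in the coordinates below $j$, such that $Z=\sum_jc_jc_j^\top$ satisfies:*

(a) *$\|Z\|\le\eta'$;*

(b) *$(I+Z)u$ is a nonzero multiple of the coordinate vector $e_0$, of norm at most $C_*$;*

(c) *for $1\le k\le N+1$,*
$$\beta_k:=\sum_{j<k}\big(c_j^\top u^{(k)}\big)^2\le u^\top Zu-c_*r^N.$$

**Proof.** Put $x=\sqrt r$, take $b$ from Lemma 3.1(c), and let $G=G_x(b)>0$. Let $T_n$ be the Toeplitz matrix on the coordinates $1,\dots,n$ defined by
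$$v^\top T_nv=\oint b\,\Big|\sum_{j=1}^nv_je^{ij\theta}\Big|^2.$$
Write its Cholesky factorization as $T_n=\sum_{j=1}^nc_jc_j^\top$. The number $c_k(k)^2$ is the minimum of $v^\top T_nv$ over vectors with $v_k=1$ and $v_j=0$ for $j>k$. A monic polynomial $p$ satisfies $\oint\log|p(e^{i\theta})|\ge0$, so Jensen's inequality gives Szegő's bound
$$c_k(k)^2\ge\exp\Big(\oint\log b\Big).\tag{5.1}$$

Let $\xi=\sum_{j=1}^nx^je_j$ and $\varrho=(I+T_n)\xi$. Both are bounded uniformly in $n$. For a large constant $L$, set
$$c_0=\frac{e_0-\varrho}L,\qquad u=(L^2+\varrho^\top\xi)\,e_0+\xi.$$
Then $c_0^\top u=L$, and hence $(I+Z)u=(L^2+\varrho^\top\xi+1)e_0$. This proves (b). Choose $\eta'\in(\max b,\eta)$ and fix $L$, independently of $n$, so that $|c_0|^2\le\min\{G/4,\eta'-\max b\}$. This gives (a).

For $k\ge1$, let $t=u-u^{(k)}$. By (b), $t^\top Zu=-|t|^2$. We can therefore compute $(u^{(k)})^\top Zu^{(k)}$ in two ways:
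$$\beta_k+c_k(k)^2r^k=u^\top Zu+2|t|^2+t^\top Zt.$$
Summing geometric series gives
$$|t|^2\le\frac{r^{k+1}}{1-r},\qquad t^\top T_nt\le(1+x^{n-k})^2\,\frac{r^{k+1}}{1-r}\oint bP_x.$$
With (5.1), it follows that
$$u^\top Zu-\beta_k\ge\frac{r^{k+1}}{1-r}\big(G-|c_0|^2-3\eta x^{n-k}\big).$$
For large $n$, the bracket is at least $G/2$ for all $k\le N+1$. Thus (c) holds with $c_*=Gr^2/2$. □

**Theorem 5.2.** *Let $\gamma>1$ and $0<r<r_\gamma$. There is $c=c(\gamma,r)>0$ such that, for all $N,q\ge1$, all $\kappa\ge0$ and every $(N,q)$-method, some problem of contrast $\gamma$ with $\delta\le1$ satisfies*
$$J_\kappa(\hat\ell)-\min_KJ_\kappa\ge c\,r^N .$$

**Proof.** *Step 1: a tree of chains.* Take the objects of Lemma 5.1 and a large integer $m$. The coefficient $\ell$ has one coordinate for each word $\sigma\in\{1,\dots,m\}^n$. Let $K$ be the probability simplex, with vertices $\ell^\sigma$, and let $\|\ell\|_H^2=m^{-n}\sum_\sigma\ell_\sigma^2$. We write $\sigma|k$ for the prefix of length $k$.

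The state space has an orthonormal basis consisting of a vector $e_*$ and vectors $e_\alpha$, one for each word $\alpha$ of length $0,\dots,n-1$. Define isometries $U_\sigma$ from $\mathbb R^{n+1}$ into this space by
$$U_\sigma e_0=e_*,\qquad U_\sigma e_j=e_{\sigma|(j-1)}\quad(1\le j\le n).$$
We take $\mathbb B=0$, $\mathbb C=I$, $A_0=I$, $g=0$, zero data, and the load $F=U_\sigma(I+Z)u$. By Lemma 5.1(b), $F$ does not depend on $\sigma$.

For a word $\alpha$ of length $k\le n$, and for a word $\pi$ of length $n$, put
$$D_\alpha(\ell)=\sum_{\sigma:\ \sigma|k=\alpha}\ell_\sigma\,(U_\sigma c_k)(U_\sigma c_k)^\top,\qquad E^\pi(\ell)=\sum_{k=0}^nD_{\pi|k}(\ell).$$
At each vertex, $E^\pi$ is an isometric copy of a partial sum of $\sum_jc_jc_j^\top$. Thus $0\preceq E^\pi\preceq\eta'I$ on $K$.

Let $\bar u=U_\pi u$, so that $(I+E^\pi(\ell^\pi))\bar u=F$. If the longest common prefix of $\sigma$ and $\pi$ has length $k-1<n$, then $U_\sigma^\top\bar u=u^{(k)}$, and so
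$$\bar u^\top E^\pi(\ell^\sigma)\bar u=\beta_k.\tag{5.2}$$

*Step 2: choosing $\pi$ during the run.* We may assume that the method uses exactly $N$ rounds. Put $\omega=(q+1)/m\le1$ and $\varepsilon_m=3n\eta\sqrt\omega$. Requests are answered using a current linear map, which is initially
$$\ell\mapsto(1+\varepsilon_m)\Big(\sum_\sigma\ell_\sigma\Big)I+D_\emptyset(\ell).$$
For $k\le N$, the letter $\pi_k$ is chosen after round $k$ is submitted and before it is answered. The remaining letters are chosen after $\hat\ell$ is returned.

At the time of choosing $\pi_k$, let $Q_k$ be the orthogonal projection onto the span of all states submitted so far, and put $Q_0=0$. Consider also the span of all coefficients submitted so far, including $\hat\ell$ if $k>N$. By Auerbach's lemma and the Hahn–Banach theorem, there is a projection onto this span of the form
$$R_k\ell=\sum_i\varphi_i(\ell)\,b^i,\qquad\|b^i\|_1=1,\qquad|\varphi_i(\ell)|\le\|\ell\|_1,$$
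where the $b^i$ form a basis of the span.

Let $\Pi_\alpha$ be the orthogonal projection onto the span of the basis vectors whose words begin with $\alpha$. For each of the $m$ one-letter extensions $\alpha$ of $\pi|(k-1)$, consider the number
$$\sum_i\sum_{\sigma:\ \sigma|k=\alpha}|b^i_\sigma|+\|\Pi_\alpha Q_k\|_{\mathrm F}^2,$$
where $\|\cdot\|_{\mathrm F}$ is the Frobenius norm. These numbers sum to at most $q+1$. Choose $\alpha=\pi|k$ for which the number is at most $\omega$, and add to the current map the term
$$\widetilde D_k(\ell)=(I-Q_{k-1})\,D_{\pi|k}(\ell-R_k\ell)\,(I-Q_{k-1}).$$
This term vanishes at all previously requested coefficients, and it annihilates the states of all earlier rounds. It therefore changes no earlier answer. Let $\mathbb K$ be the final map. The run just described is the run of the method on $\mathbb K$.

*Step 3: the size of the corrections.* Let $\ell\in K$ and $D=D_{\pi|k}(\ell)$ with $k\ge1$. Since $|c_k|^2\le\eta$, the choice of $\pi_k$ gives $\|D_{\pi|k}(R_k\ell)\|\le\eta\omega$. Moreover, $\|D\|\le\eta$, and $D=D\,\Pi_{\pi|(k-1)}$ because $c_k$ vanishes below coordinate $k$. Hence $\|DQ_{k-1}\|\le\eta\sqrt\omega$.

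It follows that $\|\widetilde D_k(\ell)-D\|\le3\eta\sqrt\omega$, and therefore
$$I+E^\pi(\ell)\preceq\mathbb K(\ell)\preceq I+E^\pi(\ell)+2\varepsilon_mI\quad\text{for all }\ell\in K.\tag{5.3}$$
For large $m$, the problem has contrast $\gamma$.

*Step 4: the error.* Since $R_{N+1}\hat\ell=\hat\ell$, the output puts mass at most $\omega$ on the words that begin with $\pi|(N+1)$. All other words satisfy (5.2) with $k\le N+1$. By Lemma 5.1(c),
$$\bar u^\top E^\pi(\hat\ell)\bar u\le u^\top Zu-c_*r^N+\omega\eta|u|^2.$$
Using $\bar u$ as a test vector in (2.1), we obtain
$$F^\top(I+E^\pi(\hat\ell))^{-1}F-F^\top(I+E^\pi(\ell^\pi))^{-1}F\ge c_*r^N-\omega\eta|u|^2.$$
By (5.3), replacing $I+E^\pi$ by $\mathbb K$ loses at most $2\varepsilon_m|F|^2$. The regularization term lies between $0$ and $\kappa m^{-n}$ on $K$. All these losses tend to zero as $m\to\infty$.

Steps 2 and 3 work for any known load, so we may use $F/|F|$ from the start. Then $\delta\le1$, the unregularized terms are divided by $|F|^2$, and the theorem holds with $c=c_*/(4C_*^2)$. □

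Theorems 4.2 and 5.2 together give the main result.

**Corollary 5.3.** *Fix $\gamma>1$ and $\kappa\ge0$. Let $\mathcal E_N$ be the infimum, over all $q$ and all $(N,q)$-methods, of the worst-case error $J_\kappa(\hat\ell)-\min_KJ_\kappa$ on problems of contrast $\gamma$ with $\delta\le1$. Then*
$$\lim_{N\to\infty}\mathcal E_N^{1/N}=r_\gamma .$$

## 6. Stochastic elasticity imaging with pointwise bounds

The problems of Section 5 are abstract, and their feasible set is a simplex. We now show that the monotone structure of elasticity and simple box constraints do not improve the factor for $\gamma\le2$, nor its leading asymptotics for large $\gamma$.

Fix a clamped body $D$, a constant $\lambda>0$, and conforming finite element spaces $\mathcal V_h,\mathcal Q_h$. We assume only that $\mathcal V_h$ contains a field $v_0\ne0$ whose divergence is orthogonal to $\mathcal Q_h$. Let $y$ be uniformly distributed on $\Gamma=[0,1]$. The unknown modulus $\mu(y)$ is constant in space and piecewise constant on a partition of $\Gamma$ into intervals. We use
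$$K=\{1\le\mu\le\gamma\},\qquad H=L^2(\Gamma;H^1(D)).$$
The state is discretized as in [5, Section 6.2], with an orthonormal stochastic basis $\phi_1,\dots,\phi_s$. In keeping with Definition 2.1, a method receives the Galerkin vectors of the load and the data, and it sees this basis only through the assembled matrices.

**Theorem 6.1.** *Let $\gamma>1$ and $0<r<\underline r_\gamma$. There is $c=c(\gamma,r)>0$ with the following property. For all $N,q\ge1$, all $\kappa\ge0$ and every $(N,q)$-method, there are a partition, a piecewise polynomial orthonormal stochastic basis, a load and data such that $\delta\le1$ and*
$$J_\kappa(\hat\mu)-\min_KJ_\kappa\ge c\,r^N.$$

**Proof.** *Step 1: reduction to a matrix problem.* Let $\Gamma_i$ be the intervals of the partition, and let $G^i=\int_{\Gamma_i}\phi\phi^\top dy$, where $\phi=(\phi_1,\dots,\phi_s)^\top$. Every family of matrices $G^i\succeq0$ with $\sum_iG^i=I$ arises in this way. Indeed, on $\Gamma_i$ we can take $\phi$ to be $(G^i)^{1/2}$ times a vector of $s$ polynomials that are orthonormal in $L^2(\Gamma_i)$.

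The stiffness matrix is the Kronecker product of $\mathcal G(\mu)=\sum_i\mu_iG^i$ with the spatial stiffness matrix for modulus $1$. The matrices $\mathbb B$, $\mathbb C$ and $A_0=A(1)$ do not depend on the $G^i$.

Normalize $v_0$ in the energy norm for modulus $1$, and take $g=0$ and $\hat z=0$. Let the spatial factor of the displacement data be $v_0$, and let that of the load be the elastic force of $v_0$. The solution then has spatial factor $v_0$ and zero pressure, and the problem reduces to (2.1) with $A=\mathcal G$. A request for one state amounts to at most $\dim\mathcal V_h$ requests to the reduced problem in the same round. After enlarging $q$, it thus suffices to construct a hard linear map $\mathcal G$ with $\mathcal G(1)=I$ and $\mathcal G(\mu)\succeq0$ for $\mu\ge0$.

*Step 2: the family of maps.* Put $x=\sqrt r$ and $n=N+1$. By the proof of Theorem 3.2, there are $a\in\{0,x\}$ and $C>0$ such that $C(1+a)^2<\eta$ and the number $G$ given by (3.1) is positive. Let $\epsilon>0$ be a small rational number with $\epsilon+C(1+a)^2\le\eta$, and put $\vartheta=\sqrt{\epsilon(1-\epsilon)}$. Let $m$ be large, with $\epsilon m$ an integer.

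Let $X=X_0\oplus\dots\oplus X_n$, where $X_0=\mathbb R$ and each other $X_j$ is $\mathbb R^m$ with the inner product $\langle v,v'\rangle=m^{-1}\sum_iv_iv_i'$. Let $I_j$ be the projection onto $X_j$. Given vectors $\chi_j\in[0,1]^m$ of mean $\epsilon$, define $\sigma_0=1\in X_0$ and, for $1\le j\le n$,
$$\sigma_j=\frac{\chi_j-\epsilon}\vartheta\in X_j,\qquad c_j=\sqrt C(\sigma_{j-1}-a\sigma_j),\qquad R_j=C(1+a)(I_{j-1}+aI_j).$$
Since $|\sigma_j|\le1$, the Cauchy–Schwarz inequality gives $c_j\otimes c_j\preceq R_j$. We also have $R_0:=\eta I-\sum_{j\ge1}(\epsilon I_j+R_j)\succeq0$.

For $t=(t_0,t_1,\dots,t_n)\in\mathbb R\times(\mathbb R^m)^n$, set
$$E(t)=t_0R_0+\sum_{j=1}^n\Big[\epsilon\operatorname{diag}(t_j)+\langle1,t_j\rangle R_j+\frac{\langle\chi_j-\epsilon,t_j\rangle}\epsilon\,c_j\otimes c_j\Big],\tag{6.1}$$
where $\operatorname{diag}(t_j)$ acts on $X_j$. Then $E(1)=\eta I$. Moreover, $E(t)\succeq0$ for $t\ge0$, because $c_j\otimes c_j\preceq R_j$. We take
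$$\mathcal G(\mu)=\eta^{-1}E(\mu)\oplus\operatorname{diag}(\mu)\quad\text{on }X\oplus\mathbb R^{1+nm}.$$

With $\mu=1+\eta t$, the feasible set becomes the unit cube, and the first block becomes $I+E(t)$. We place the load in the first block and the data in the second. The data term can then be any linear function of $t$ with nonnegative coefficients, up to an additive constant. If this function is $\psi_0$, then $|\tilde z|^2=\psi_0(1)/\eta$.

*Step 3: the load and the data.* In this step, suppose that every $\chi_j$ has entries in $\{0,1\}$ and that $\kappa=0$. Then $|\sigma_j|=1$, and in $X_j$ we have the pointwise identities
$$\chi_j=\epsilon+\vartheta\sigma_j,\qquad\chi_j\sigma_j=\vartheta+(1-\epsilon)\sigma_j.$$
Put $t^*=(0,\chi_1,\dots,\chi_n)$ and
$$u=\sum_{j=0}^nx^j\sigma_j-\sum_{j=1}^nH_j\mathbf 1_j,$$
where $\mathbf 1_j$ is the vector of ones in $X_j$. Then $\langle c_j,u\rangle=\sqrt C(1-ax)x^{j-1}$.

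Choose $H_j$ so that the $\sigma_j$-component of $(I+E(t^*))u$ vanishes for each $j\ge1$. By the identities above, this means
$$\epsilon\vartheta H_j=x^j\Big[1+\epsilon\varrho_j+\epsilon(1-\epsilon)+(1-\epsilon)\frac{C(1-ax)(\iota_jx-a)}x\Big].\tag{6.2}$$
Here $\varrho_j\in[0,\eta]$ is the scalar by which $\sum_{i\ge1}R_i$ acts on $X_j$, while $\iota_j=1$ for $j<n$ and $\iota_n=0$. The load $F=(I+E(t^*))u$ is then a combination of $\sigma_0$ and the $\mathbf 1_j$. Its coefficients do not depend on $m$ or on the $\chi_j$.

By (6.1), we can write
$$\langle u,E(t)u\rangle=g_0t_0+\sum_{j=1}^n\langle g_j+\Delta_j\chi_j,t_j\rangle$$
with numbers $g_j\ge0$ and $\Delta_j$ that are also independent of $m$ and the $\chi_j$. When an entry of $\chi_j$ changes from $0$ to $1$, the corresponding entries of $\sigma_j$ and $\sigma_j^2$ increase by $1/\vartheta$ and $(1-2\epsilon)/\vartheta^2$. Hence
$$\vartheta^2\Delta_j=\epsilon(1-2\epsilon)r^j-2x^j\epsilon\vartheta H_j+(1-\epsilon)C(1-ax)^2r^{j-1}.$$
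Inserting (6.2) and comparing with (3.1), we get $\vartheta^2\Delta_j\ge r^j(G-O(\epsilon))$, uniformly in $j$ and $n$. Fix $\epsilon=\epsilon(\gamma,r)$ so small that $\vartheta^2\Delta_j\ge Gr^j/2$.

Choose the data so that
$$\psi_0(t)=g_0t_0+\sum_{j=1}^n\Big(g_j+\frac{\Delta_j}2\Big)\langle1,t_j\rangle.$$
We have $H_j=O(x^j)$ and $g_j,\Delta_j=O(r^j)$. Thus $|F|+|\tilde z|$ is bounded in terms of $\gamma$ and $r$ alone.

Since $\Phi(t^*)=\mathcal L(t^*,u)$, every $t$ in the unit cube satisfies
$$\Phi(t)-\Phi(t^*)\ge\mathcal L(t,u)-\mathcal L(t^*,u)=\frac12\sum_{j=1}^n\Delta_j\langle1,|t_j-\chi_j|\rangle.$$
We keep only the last term and use $|\chi_n-\epsilon|\le1$ entrywise. This gives
$$\Phi(t)-\Phi(t^*)\ge\frac{\Delta_n}2\langle\chi_n-\epsilon,\chi_n-t_n\rangle\ge\frac G4r^{N+1}-\frac{\Delta_n}2\langle\chi_n-\epsilon,t_n\rangle.\tag{6.3}$$

*Step 4: choosing the $\chi_j$ during the run.* Fix the load and the data from Step 3. For $k\le N$, choose $\chi_k$ after round $k$ is submitted and before it is answered. Choose $\chi_n$ after the output $\hat\mu=1+\eta\hat t$ is returned.

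We require $\chi_k-\epsilon$ to be orthogonal to the constants and to the $k$th blocks of all coefficients and states submitted so far, including the output if $k=n$. These are at most $q+2$ linear conditions, and the constant vector $\epsilon$ satisfies them. Take a vertex of the resulting polytope in $[0,1]^m$. At most $q+2$ of its entries lie strictly between $0$ and $1$.

The only terms of (6.1) that are not known in advance are $\epsilon^{-1}\langle\chi_k-\epsilon,t_k\rangle c_k\otimes c_k$. The $k$th of them vanishes at all coefficients requested before $\chi_k$ was chosen. It also annihilates the states of rounds $1,\dots,k-1$, since these are orthogonal to both $\sigma_{k-1}$ and $\sigma_k$. Hence every request can be answered exactly from the vectors chosen so far. At the end, $\langle\chi_n-\epsilon,\hat t_n\rangle=0$.

Now round the fractional entries of each $\chi_j$ to $0$ or $1$, preserving the mean. This changes $E(t)$ in norm by $O(m^{-1/2})$, uniformly on the cube, and it changes $\Phi$ by the same order. For the rounded vectors, the last term of (6.3) at $t=\hat t$ is $O(1/m)$. Thus the actual unregularized problem satisfies
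$$\Phi(\hat t)-\Phi(t^*)\ge\frac G4r^{N+1}-O(m^{-1/2}),$$
where $t^*$ is formed from the rounded vectors.

Give the interval belonging to $t_0$ the length $1-1/m$. Since $t_0^*=0$, the regularization term at $t^*$ exceeds its minimum over the cube by at most $\kappa|D|\gamma^2/m$. Finally, scale the load and the data from the start by a factor depending only on $\gamma$ and $r$, so that $\delta\le1$, and take $m$ large. □

## 7. Concluding remarks

We have determined the best dimension-independent convergence factor that deterministic methods can obtain from the stiffness and adjoint stiffness matrices of the ELS functional. It depends only on the contrast and is attained by the method (4.3). Exact forward solves and parallel Hessian evaluations do not improve it.

The results count assemblies and not arithmetic operations, and each step of (4.3) minimizes a convex quadratic over $K$ exactly. The polynomial prefactor in Theorem 4.2 has not been optimized. The hard problems grow with $N$ and $q$, so the lower bounds do not exclude superlinear local convergence on a fixed discretization. They also do not cover randomized methods, or methods that exploit a known stochastic basis.

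For box-constrained elasticity with $\gamma>2$, the optimal factor lies between $\underline r_\gamma$ and $r_\gamma$. Its exact value in this range remains open.
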